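# How Often Does Exponential Learning Violate Interference Constraints? A Sandpile Law for IoT Networks with Slowly Varying Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exponential learning lets Internet of things (IoT) devices share a band, while a piecewise linear penalty holds their interference near a threshold. To our knowledge, the fraction of frames in which some subcarrier exceeds its threshold has only been measured by simulation. We determine it for interference-limited networks with a fixed set of devices, constant or slowly drifting gains, vanishing step-sizes and a sufficiently steep penalty. Each subcarrier is violated at an explicit positive rate that depends neither on the gains nor on the number of devices. If the noise levels are i.i.d. and satisfy a generic non-resonance condition, the joint violation statistics are those of the unique stationary state of a driven sandpile. On wide bands with weak, balanced coupling and a bounded mean number of violations per frame, we compute these statistics through a branching process. For flat channels and nearly equal noise levels, the fraction of violated frames tends to $1-e^{-\mu\phi(\rho)}$, where $\mu$ is the mean number of violated subcarriers, $\rho$ is the utilization of the power budgets, and $\phi$ is explicit. Since $\phi(\rho)\to0$ as $\rho\to1$, tight budgets concentrate the same number of violations in far fewer frames.**

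***Index Terms*—Exponential learning, constraint violations, abelian sandpile, branching processes**

## I. Introduction

In a dense IoT network, the access point (AP) must limit the power that it receives on every subcarrier, although it cannot schedule the devices one by one. Marcastel, Belmega, Mertikopoulos and Fijalkow [1] address this by charging a penalty whenever a threshold is exceeded and letting each device run exponential learning. Their analysis concerns regret. To assess interference, they simulate the fraction of time during which *at least one* subcarrier is above its threshold [1, Fig. 4].

Our objective is to compute this fraction. The difficulty is that the subcarriers do not act independently. When a device backs off from one of them, the exponential map moves part of the released power to the others, which may push them over their own thresholds. Even if each of $S$ subcarriers is known to be violated a fraction $\theta$ of the time, the answer could lie anywhere between $\theta$ and $\min\{1,S\theta\}$.

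To resolve this, we magnify the dynamics near the thresholds and find that they form a sandpile: subcarriers are sites, violations are topplings, and unused power is the sink. We consider interference-limited networks with a steep enough penalty, whose gains are constant or vary more slowly than the devices learn. Our first result gives the violation rate of each subcarrier for arbitrary bounded noise variations. The second identifies the full joint law for i.i.d. non-resonant noise, with any number of subcarriers and any coupling strength. The third evaluates this law on wide, weakly coupled bands. It shows that a power budget which is never exhausted can nevertheless govern how often the network is in violation.

Besides [1], the closest work in wireless networks is [2], which proves convergence to equilibrium under interference pricing in a static system. Convergence does not settle our question, because here the limit lies exactly on the thresholds. For subgradient methods, Bolte, Pauwels and Ríos-Zertuche [3] show that oscillations cancel on average, and our first theorem is in this spirit. However, such balance relations give only $S+1$ equations for the frequencies of $2^S$ violation patterns. This is the known ambiguity of sliding motion on intersecting switching surfaces, where the choice made by Euler's method can depend erratically on the parameters [4].

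Our limit system is a piecewise translation. Invariant sets of such lattice-compatible maps tile space with some multiplicity [5], and the multiplicity is one for error diffusion on acute simplices with ergodic input [6]. Visit frequencies are determined in [7] for maps with $S+1$ pieces, whereas ours has $2^S$. Finally, exact avalanche statistics are known for abelian sandpiles [8], [9] and for integrate-and-fire networks [10], [11], under the assumption that the input pauses until each avalanche has ended. In our system the input never pauses and avalanches overlap, and their overlap is part of what we must compute. We borrow the reduction to a torus and the determinant volume factor from [6], [9], [11], and backward coupling from [12]. The mean-field picture of an avalanche as a branching process is also classical [13].

## II. System Model and Problem Formulation

We use the model of [1]. There are $K$ devices and $S$ subcarriers. Device $k$ chooses powers $p_{ks}\ge0$ with $\sum_sp_{ks}\le\bar P_k$, and we write $p_{k0}=\bar P_k-\sum_sp_{ks}$ for its unused power. With channel gains $g_{ks}(t)$, the power received on subcarrier $s$ in frame $t$ and its violation indicator are

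$$W_s(t)=\sum_{k}g_{ks}(t)p_{ks}(t),\qquad b_s(t)=\mathbb 1\{W_s(t)>I_s\},\tag{1}$$

where $I_s>0$ is the threshold. Given noise variances $\sigma_s^2(t)$ and a penalty slope $\lambda$, the utility of device $k$ is

$$U_k=\sum_s\log\frac{\sigma_s^2+W_s}{\sigma_s^2+W_s-g_{ks}p_{ks}}-\lambda\sum_s[W_s-I_s]_+ .\tag{2}$$

Its (super)gradient has entries $g_{ks}\pi_s$, where

$$\pi_s(t)=\frac1{\sigma_s^2(t)+W_s(t)}-\lambda b_s(t).\tag{3}$$

Starting from arbitrary fixed scores $y_{ks}(1)$, every device runs exponential learning with step-size $a_k\delta(t)$, where $a_k>0$:

$$p_{ks}(t)=\frac{\bar P_k\,e^{y_{ks}(t)}}{1+\sum_re^{y_{kr}(t)}},\qquad y_{ks}(t+1)=y_{ks}(t)+a_k\delta(t)g_{ks}(t)\pi_s(t).\tag{XL}$$

We impose the following conditions.

**(C1)** The steps are deterministic and positive, with $\delta(t)\to0$, $\sum_t\delta(t)=\infty$ and $\delta(t+1)/\delta(t)\to1$. This includes the choice $\delta(t)=t^{-1/2}$ of [1].

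**(C2)** The noise variances stay in an interval $[\sigma^2_{\min},\sigma^2_{\max}]\subset(0,\infty)$, and $\lambda(\sigma^2_{\min}+I_s)>1$ for all $s$.

**(C3)** The gains are deterministic, stay in a compact subset of $(0,\infty)$, and satisfy one of the following:

- *(a)* They are constant, and some feasible power profile has $W_s>I_s$ for all $s$.
- *(b)* They obey $g_{ks}(t+1)-g_{ks}(t)=o(\delta(t))$, and there is $\eta\in(0,1)$ such that $\sum_sI_s/g_{ks}(t)\le(1-\eta)\bar P_k$ for all $k,t$.

Condition (C3) says that the network is limited by interference rather than by power. Condition (C2) says that a violation does cause a back-off. It places the quantities

$$\theta_s(t)=\frac1{\lambda(\sigma_s^2(t)+I_s)}\tag{4}$$

in a compact subset of $(0,1)$. Our problem is to find the long-run behavior of

$$\Psi_T=\frac1T\sum_{t=1}^T\mathbb 1\{b(t)\neq0\}.\tag{5}$$

*Remark II.1.* The size of the violations will be seen to vanish, so a guard margin would eventually protect a physical threshold. In that case, (5) counts the frames in which the penalty is triggered and the devices back off.

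Vector inequalities, indicators and ceilings are taken coordinatewise. We write $\mathbf 1$ for the all-ones vector and $|b|=\sum_sb_s$.

## III. Violation Statistics of Exponential Learning

The response of the received powers to $\pi$ is described by the matrix

$$H_{sr}(t)=\sum_ka_kg_{ks}g_{kr}\Big(p_{ks}\mathbb 1\{s=r\}-\frac{p_{ks}p_{kr}}{\bar P_k}\Big),\tag{6}$$

with all quantities evaluated at time $t$. By the Cauchy–Schwarz inequality,

$$\langle\xi,H\xi\rangle\ge\sum_ka_k\frac{p_{k0}}{\bar P_k}\sum_sp_{ks}g_{ks}^2\xi_s^2 .\tag{7}$$

Hence $H(t)$ belongs to the set $\mathcal H$ of symmetric positive definite matrices with non-positive off-diagonal entries.

We begin with individual subcarriers. All proofs are given in the appendix.

**Theorem 1.** *Assume (C1)–(C3). For every noise sequence and every $s$,*

$$W_s(t)-I_s=O(\delta(t)),\qquad \frac1T\sum_{t=1}^T\big(b_s(t)-\theta_s(t)\big)\to0 .\tag{8}$$

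*Moreover, $H(t)$ stays in a compact subset of $\mathcal H$. Under (C3a), $p(t)$ and $H(t)$ converge to limits $p^*$ and $H^*$ that do not depend on the noise, on $\lambda$ or on the sequence $\delta(t)$.*

Thus no finite penalty slope makes the violation rate vanish. The joint law requires one more condition.

**(C4)** The vectors $\theta(t)$ are i.i.d. with law $\nu$, and $\mathbb P(\langle m,\theta(1)\rangle\in\mathbb Z)<1$ for every nonzero $m\in\mathbb Z^S$.

This holds whenever the vector of noise variances has a density. It also holds for almost every *constant* vector of noise variances.

The proof of Theorem 1 shows that the magnified error $H(t)^{-1}(W(t)-I)/(\lambda\delta(t))$ approximately follows the recursion

$$u_{t+1}=u_t+\theta_t-b_t,\qquad b_t=\mathbb 1\{Hu_t>0\}.\tag{SP}$$

This is a sandpile with heights $Hu_t$. Each site $r$ of positive height topples, losing $H_{rr}$ and raising every other site $s$ by $|H_{sr}|$. The recursion is discontinuous, and the approximation errors need not be summable. Nevertheless, it gives the exact statistics.

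**Theorem 2.** *Assume (C1)–(C4). For each $H\in\mathcal H$, the Markov chain* (SP) *with i.i.d. inputs of law $\nu$ has a unique invariant probability measure. Let $\Pi_H$ be the corresponding law of $b_t$. Then $\Pi_H$ is continuous in $H$, and almost surely, for every pattern $e\in\{0,1\}^S$, the policy* (XL) *satisfies*

$$\frac1T\sum_{t=1}^T\Big(\mathbb 1\{b(t)=e\}-\Pi_{H(t)}(e)\Big)\to0 .\tag{9}$$

*In particular, under (C3a), $\Psi_T$ converges almost surely to $\Psi=1-\Pi_{H^*}(0)$, and this limit is the same for every sequence $\delta(t)$ satisfying (C1).*

It remains to evaluate $\Pi_H$. Define the spill-over matrix $A$ by $A_{sr}=|H_{sr}|/H_{ss}$ for $s\ne r$ and $A_{ss}=0$. We consider penalties for which the mean number of violations per frame stays bounded as the band widens.

**Theorem 3.** *Fix $M>0$ and $\bar\rho\in(0,1)$. Let $S\ge2$ and $H\in\mathcal H$, and assume (C2), (C4) and, for $\nu$-almost every $\theta$,*

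$$A_{sr}\le M/S,\qquad A\mathbf 1\le\bar\rho\mathbf 1,\qquad A\theta\le\theta\le (M/S)\mathbf 1 .\tag{10}$$

*For $\zeta\in[0,1]$, define vectors $\gamma(j)\in[0,1]^S$ by*

$$\gamma(0)=(1-\zeta)\mathbf 1,\qquad\gamma_r(j+1)=1-\exp\Big(-\sum_sA_{sr}\gamma_s(j)\Big).\tag{11}$$

*Then, with the convention $0^0=1$ and a constant $C$ depending only on $M$ and $\bar\rho$,*

$$\Big|\sum_e\Pi_H(e)\,\zeta^{|e|}-\prod_{j\ge0}\mathbb E_\nu\exp\big(-\langle\theta-A\theta,\gamma(j)\rangle\big)\Big|\le\frac C{\log S}.\tag{12}$$

The choice $\zeta=0$ gives the fraction of frames with no violation. Given the other conditions in (10), the balance condition $A\theta\le\theta$ holds as soon as $\min_s\theta_s\ge\bar\rho\max_s\theta_s$.

The formula is simplest for flat channels. Suppose that $g_{ks}=g_k$, all thresholds equal $I_0$, and the initial scores are zero. Then the limit powers $p_{ks}^*=p_k^*$ do not depend on $s$, and we define the network's *budget utilization* as the weighted average

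$$\rho_S=\frac{\sum_ka_kg_k^2p_k^*\cdot(Sp_k^*/\bar P_k)}{\sum_ka_kg_k^2p_k^*}.\tag{13}$$

**Corollary 1.** *Consider such flat networks, each satisfying (C1), (C2), (C3a) and (C4), with $S\to\infty$. Suppose that $\rho_S\to\rho<1$ and that, for some $\mu>0$, $\max_s|S\theta_s-\mu|\to0$ uniformly on the support of $\nu$. Then*

$$\Psi\to1-e^{-\mu\phi(\rho)},\qquad\phi(\rho)=(1-\rho)\sum_{j\ge0}\gamma_j,\tag{14}$$

*where $\gamma_0=1$ and $\gamma_{j+1}=1-e^{-\rho\gamma_j}$. Moreover, $\phi(0)=1$, $\phi(\rho)<1$ for $\rho>0$, and $\phi(\rho)=O\big((1-\rho)\log\frac1{1-\rho}\big)$ as $\rho\to1$.*

In words, cascades start at rate $(1-\rho)\mu$, each violation triggers $\rho$ others on average in the next frame, and a cascade lasts $\sum_j\gamma_j$ frames on average. Independent subcarriers would give $1-e^{-\mu}$, which is too large for every $\rho>0$.

*Remark III.1.* Non-resonance cannot be dropped. If a flat network has the same constant noise level on all subcarriers, symmetry makes all the $b_s(t)$ equal. Theorem 1 then gives $\Psi_T\to\theta_1\sim\mu/S$, whereas arbitrarily small generic perturbations of the noise levels lead to (14).

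## IV. Numerical Illustration

Consider $K$ identical devices with gain $g$ and budget $\bar P>SI_0/(Kg)$. The limit power per device and subcarrier is $I_0/(Kg)$, so $\rho_S=SI_0/(Kg\bar P)$. Changing $\bar P$ affects neither the limit powers, nor the throughputs, nor the violation rate of any single subcarrier. It does affect $\Psi$.

Table I evaluates (14). The value $\mu=5.12$ corresponds to the parameters $S=512$ and $\lambda I_0=100$ of [1] when the noise is small compared to the threshold. The value $\mu=0.512$ corresponds to a penalty ten times steeper.

*Table I. Limiting fraction of frames with a violation.*

| $\rho$ | 0 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $\phi(\rho)$ | 1 | 0.87 | 0.40 | 0.08 |
| $\Psi$ for $\mu=5.12$ | 0.99 | 0.99 | 0.87 | 0.34 |
| $\Psi$ for $\mu=0.512$ | 0.40 | 0.36 | 0.19 | 0.04 |

In the wideband limit, replacing a very loose budget by one that exceeds actual consumption by 1% helps more than a tenfold increase of the penalty. These entries are values of the limit formula, not simulation results. The constant in (12) deteriorates as $\bar\rho\to1$, and we do not claim that the entries are accurate at $S=512$.

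## V. Conclusions

We have determined how often exponential learning violates interference thresholds in interference-limited networks with constant or slowly drifting gains. The penalty slope, the thresholds and the noise fix the number of violations. Under non-resonance, a sandpile built from the devices' powers and budgets fixes how these violations are grouped into frames, and on wide, weakly coupled bands the grouping is that of a branching process. Fast fading and continual arrivals of devices, both present in the simulations of [1], are not covered by our analysis.

## Appendix

The positive constants $c$ and $C$ may change from line to line.

***Proof of Theorem 1:*** By (C2), $\pi$ is bounded, $\pi_s\ge c$ when $W_s\le I_s$, and $\pi_s\le-c$ otherwise. Hence

$$\langle\pi,W-I\rangle\le-c\|W-I\|.\tag{A.15}$$

As in [1], let $f_k(y)=\bar P_k\log(1+\sum_se^{y_s})$, so that $p_k=\nabla f_k(y_k)$. The second and third derivatives of $f_k$ are bounded. In each case of (C3), we construct a sequence $V(t)\ge0$ such that, for large $t$,

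$$\|W(t)-I\|\le C\sqrt{V(t)},\qquad V(t+1)\le V(t)-c\,\delta(t)\sqrt{V(t)}+C\delta(t)^2.\tag{A.16}$$

*Step 1: constant gains.* Here $y_{ks}(t)=y_{ks}(1)+a_kg_{ks}z_s(t)$, with $z(t)=\sum_{\tau<t}\delta(\tau)\pi(\tau)$. The function

$$G(z)=\sum_ka_k^{-1}f_k\big((y_{ks}(1)+a_kg_{ks}z_s)_s\big)-\langle I,z\rangle$$

has gradient $W-I$. Its Hessian is (6), so it is bounded and positive definite.

By scaling down the profile in (C3a) on each subcarrier, every vector near $I$ is the received power of some feasible profile $q$. Since $f_k(y)\ge\langle q_k,y\rangle$ for all feasible $q$, we get $G(z)\ge c\|z\|-C$. Thus $G$ has a unique minimizer $z^*$. Set $V(t)=G(z(t))-G(z^*)$.

The Hessian bound gives $\|\nabla G\|\le C\sqrt V$. Strong convexity on the unit ball around $z^*$, together with convexity along rays outside it, gives $\|\nabla G\|\ge c\min\{1,\sqrt V\}$. By Taylor's formula and (A.15),

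$$V(t+1)\le V(t)-c\,\delta(t)\min\{1,\sqrt{V(t)}\}+C\delta(t)^2 .$$

As $\delta(t)\to0$, the sequence $V$ is bounded, and (A.16) follows.

*Step 2: drifting gains.* We first bound the scores. Let

$$m_k(t)=\max_s\{y_{ks}(t)+\log(g_{ks}(t)/I_s)\}.$$

If $m_k$ exceeds a suitable constant, then $p_{k0}\le\eta\bar P_k/2$, and (C3b) forces

$$\max_s g_{ks}p_{ks}/I_s\ge\chi:=(1-\eta/2)/(1-\eta)>1.$$

Every term within $\frac12\log\chi$ of the maximum defining $m_k$ then belongs to a violated subcarrier, so it decreases by at least $c\delta(t)-o(\delta(t))$. The other terms move by $o(1)$. Hence, for large $t$, $m_k$ cannot increase while it is above that constant. The scores are therefore bounded above, and $p_{k0}\ge c$.

Next, if $\max_ky_{ks}$ is sufficiently negative, then $W_s<I_s$ and all scores on subcarrier $s$ increase. Thus $\max_ky_{ks}$ is bounded below, and $\max_kp_{ks}\ge c$ for every $s$. By (7), $H(t)$ stays in a compact subset of $\mathcal H$.

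Let $Q(t)$ be the set of non-negative profiles $q$ with $\sum_kg_{ks}(t)q_{ks}=I_s$ for all $s$. By (C3b), each such profile is feasible and has $q_{k0}\ge\eta\bar P_k$. Define

$$D(q,p)=\sum_ka_k^{-1}\sum_{s=0}^Sq_{ks}\log\frac{q_{ks}}{p_{ks}},\qquad V(t)=\min_{q\in Q(t)}D(q,p(t)).$$

Assigning each subcarrier entirely to a device with $p_{ks}\ge c$ shows that $V$ is bounded. Pinsker's inequality gives $\|W-I\|\le C\sqrt V$.

Conversely, suppose that $\|W-I\|$ is small. The profile $q_{ks}=p_{ks}I_s/W_s$ lies in $Q(t)$ and satisfies $q_{ks}/p_{ks}=1+O(\|W-I\|)$, including for $s=0$. Hence $V\le C\|W-I\|^2$. Since $V$ is bounded, this inequality holds whatever the size of $\|W-I\|$.

Now let $q$ attain $V(t)$, and put $D_1=D(q,p(t+1))$. Up to a term depending only on $q$, we have $D(q,p)=\sum_ka_k^{-1}(f_k(y_k)-\langle q_k,y_k\rangle)$. Writing $\delta=\delta(t)$, we obtain

$$D_1\le V(t)+\delta\langle\pi,W-I\rangle+C\delta^2\le V(t)-c\,\delta\sqrt{V(t)}+C\delta^2.$$

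The profile $q'_{ks}=q_{ks}g_{ks}(t)/g_{ks}(t+1)$ lies in $Q(t+1)$. It satisfies $|q'_{ks}-q_{ks}|\le\varepsilon q_{ks}$ for all $s\ge0$, with $\varepsilon=o(\delta)$. Therefore

$$V(t+1)\le D_1+D(q',q)+\sum_ka_k^{-1}\sum_{s\ge0}(q'_{ks}-q_{ks})\log\frac{q_{ks}}{p_{ks}(t+1)}\le D_1+C\varepsilon^2+C\varepsilon\sqrt{D_1}.$$

The last step uses $q|\log(q/p)|\le q\log(q/p)+2[p-q]_+$, Pinsker's inequality and the boundedness of $D_1$. Since $\sqrt{D_1}\le\sqrt{V(t)}+C\delta$, this proves (A.16).

*Step 3: conclusion.* Put $R(t)=\sqrt{V(t)}$. By (A.16), there is $R_0$ such that, for large $t$:

- $R(t+1)\le R(t)+R_0\delta(t)$ always;
- $R(t+1)\le R(t)-c\delta(t)$ whenever $R(t)\ge R_0\delta(t)$.

As $\sum_t\delta(t)=\infty$, we have $R(t)<R_0\delta(t)$ infinitely often. As $\delta(t+1)/\delta(t)\to1$, the inequality $R(t)\le3R_0\delta(t)$ propagates from $t$ to $t+1$ for large $t$. Hence $R(t)$ and $W(t)-I$ are $O(\delta(t))$. Under (C3a) it follows that $z(t)\to z^*$, which gives the claims about $p^*$ and $H^*$.

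We now have $\pi(t)=\lambda(\theta(t)-b(t))+O(\delta(t))$, so

$$W(t+1)-W(t)=\lambda\delta(t)H(t)\big(\theta(t)-b(t)\big)+o(\delta(t)).$$

Also, $H(t+1)-H(t)=O(\delta(t))$. The sequence $u(t)=H(t)^{-1}(W(t)-I)/(\lambda\delta(t))$ is thus bounded and satisfies

$$u(t+1)=u(t)+\theta(t)-b(t)+o(1),\qquad b(t)=\mathbb 1\{H(t)u(t)>0\}.\tag{A.17}$$

Summing over $t$ completes the proof of (8). ∎

For Theorem 2, fix $H\in\mathcal H$. Let $(\theta_t)_{t\in\mathbb Z}$ be i.i.d. with law $\nu$, and let $x$ be independent of this sequence and uniform on $[0,1)^S$. Define $x_t$ for all $t\in\mathbb Z$ by $x_0=x$ and $x_{t+1}=x_t+\theta_t$.

By (C4), $\mathbb Ee^{2\pi i\langle m,\theta_0\rangle}\ne1$ for every nonzero $m\in\mathbb Z^S$. Comparing Fourier coefficients shows that the uniform law is the only law on $\mathbb R^S/\mathbb Z^S$ invariant under convolution with $\nu$. The stationary Markov chain $(x_t\bmod 1,\theta_t)$ therefore has a unique invariant law, and so it is ergodic.

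**Lemma 1.** *There is a solution $(u_t^*,b_t^*)$ of* (SP) *such that $u_t^*\equiv x_t\pmod 1$ and $u_t^*$ is a fixed measurable function of $(x_t\bmod1,\theta_{t-1},\theta_{t-2},\dots)$. It is bounded, uniformly for $H$ in compact subsets of $\mathcal H$. Almost surely, every solution with the same inputs and with $u_0\equiv x\pmod1$ coincides with $u^*$ from some time on.*

*Proof:* Write $u_t=x_t-n_t$ with $n_t\in\mathbb Z^S$. Then (SP) becomes

$$n_{t+1}=\Gamma(n_t,x_t),\qquad\Gamma(n,x)=n+\mathbb 1\{H(x-n)>0\}.$$

The inverse of a matrix in $\mathcal H$ has non-negative entries [14, Ch. 6], so $w=H^{-1}\mathbf 1$ is strictly positive. We claim that

$$n\le n',\quad\tau\ge0\quad\Longrightarrow\quad\Gamma(n,x)\le\Gamma(n',x+\tau w).\tag{A.18}$$

This is clear in a coordinate with $n_s<n_s'$. If $n_s=n'_s$, the argument of the $s$-th indicator increases by $\tau-\sum_{r\ne s}H_{sr}(n'_r-n_r)\ge0$, which proves the claim.

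Let $\beta=1+\max_s\sum_r|H_{sr}|$ and $n_t^\pm=\lceil x_t\pm\beta w\rceil$. Then $H(x_t-n_t^+)<0<H(x_t-n_t^-)$. Since $0<\theta_t<\mathbf 1$,

$$\Gamma(n_t^+,x_t)=n_t^+\le n_{t+1}^+,\qquad\Gamma(n_t^-,x_t)=n_t^-+\mathbf 1\ge n_{t+1}^- .$$

By (A.18), the solution started from $n^+_{-L}$ at time $-L$ stays between $n^-$ and $n^+$, and its value at a fixed time $t$ is non-increasing in $L$. This integer vector is therefore eventually constant in $L$. Call its limit $N_t(x)$.

The construction makes sense for every $x\in\mathbb R^S$. It yields a solution of the recursion, and it commutes with time shifts and with integer translations of $x$. Thus $u_t^*=x_t-N_t(x)$ has the required form, and $\|u_t^*\|_\infty\le\beta\|w\|_\infty+1$.

It remains to prove coalescence. Translations are continuous in $L^1_{\mathrm{loc}}$, so dominated convergence gives $\mathbb E\|N_0(x+\varepsilon w)-N_0(x)\|\to0$ as $\varepsilon\to0$. Since $N_0$ is integer-valued, we can fix $\varepsilon>0$ such that $N_0(x+\varepsilon w)=N_0(x)$ with positive probability.

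Put $N_t^j=N_t(x+j\varepsilon w)$ for $j\in\mathbb Z$. The uniform law on the torus is translation invariant, so every event $\{N_t^j=N_t^{j-1}\}$ has this same positive probability. By ergodicity, almost surely, for every $j$ this event occurs at infinitely many times $t\ge0$.

Consider any solution of $n_{t+1}=\Gamma(n_t,x_t)$. As $w>0$, we have $n_0\le N_0^j$ for some $j\ge0$. By (A.18), this inequality persists in time. If $j\ge1$, then at the next time when $N_t^j=N_t^{j-1}$ we obtain $n_t\le N_t^{j-1}$, and this inequality also persists. After $j$ such steps, $n_t\le N_t^0$ forever. The same argument with negative indices gives $n_t\ge N_t^0$ for all large $t$. ∎

**Lemma 2.** *Let $(u_t,b_t,\theta_t)_{t\ge0}$ be a stationary sequence with $b_t\in\{0,1\}^S$, whose inputs $(\theta_t)_{t\ge0}$ are i.i.d. with law $\nu$ and independent of $u_0$. Suppose that*

$$u_{t+1}=u_t+\theta_t-b_t,\qquad(2b_{t,s}-1)(Hu_t)_s\ge0\quad\text{for all }s,t.\tag{A.19}$$

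*Then $(u_0,b_0)$ has the same law as $(u_0^*,b_0^*)$, and $u_0$ has a density bounded by $1$.*

*Proof:* By stationarity, the law of $x=u_0\bmod1$ is invariant under convolution with $\nu$, so it is uniform. For every Borel set $E$,

$$\mathbb P(u_0\in E)\le\sum_{n\in\mathbb Z^S}\mathbb P(x+n\in E)=\operatorname{vol}(E).$$

In particular, ties $(Hu_t)_s=0$ have probability zero, so the sequence solves (SP). After adjoining independent inputs at negative times, Lemma 1 gives $\mathbb P(u_t\ne u_t^*)\to0$. Both sequences are stationary, so their marginal laws agree. ∎

***Proof of Theorem 2:*** The law of $u_0^*$ is invariant by Lemma 1, and it is the only invariant law by Lemma 2.

If $H_i\to H$ in $\mathcal H$, the corresponding stationary sequences take values in a common compact set. The conditions (A.19) are closed, so every weak limit of these sequences satisfies the hypotheses of Lemma 2. Hence $\Pi_{H_i}\to\Pi_H$.

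Now consider (XL), and put $X(t)=(H(t),u(t),b(t),\theta(t))$. The pair $(H(t),u(t))$ is determined by $\theta(1),\dots,\theta(t-1)$. Thus, for bounded continuous $F$ and any $L$, the variables

$$F\big(H(t),u(t),\theta(t),\dots,\theta(t+L-1)\big)-\int F\big(H(t),u(t),\cdot\big)\,d\nu^{\otimes L}$$

are bounded martingale differences along each residue class of $t$ modulo $L$. Their time averages vanish almost surely. Fix a realization for which this holds for all $L$ and for all $F$ in a countable measure-determining family.

The values $X(t)$ lie in a compact set. The empirical laws of the shifted sequences $(X(t+j))_{j\ge0}$, $1\le t\le T$, are therefore relatively compact, and every limit point as $T\to\infty$ is stationary. Under such a limit:

- the matrix coordinate is a random matrix $H$ that is constant in time, since $H(t+1)-H(t)\to0$;
- the relations (A.19) hold, by (A.17);
- the inputs are i.i.d. with law $\nu$ and independent of $(H,u_0)$, by the previous paragraph.

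Lemma 2, applied conditionally on $H$, shows that $\mathbb 1\{b_0=e\}-\Pi_H(e)$ has mean zero under every limit point. This function is continuous, so (9) follows. The last assertion follows from $H(t)\to H^*$. ∎

***Proof of Theorem 3:*** Constants now depend only on $M$ and $\bar\rho$, and we may assume that $S$ is large. Denote the product in (12) by $\Lambda$. In terms of the heights $h_t=(\mathrm{Id}-A)u_t$, the recursion (SP) reads

$$h_{t+1}=h_t-b_t+\alpha_t+Ab_t,\qquad b_t=\mathbb 1\{h_t>0\},\tag{A.20}$$

where $\alpha_t=\theta_t-A\theta_t$ lies in $[0,M/S]^S$. Set

$$\kappa=\tfrac1{20}\log S,\qquad L=\lceil S^{1/4}\rceil,\qquad Y=\Big|\frac1L\sum_{t=1}^L\zeta^{|b_t|}-\Lambda\Big|.$$

Let $\mathbb E_*$ denote expectation for the stationary solution. By stationarity, the left-hand side of (12) is at most $\mathbb E_*Y$.

*Step 1: reduction to independent heights.* The stationary solution is bounded, so $\mathbb E_*b_{t,s}=\mathbb E\theta_{t,s}\in(0,1)$ and $\mathbb E_*|b_t|\le M$.

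Each coordinate of $\alpha_t+Ab_t$ lies in $[0,\bar\rho+M/S]\subset[0,1]$. Hence a height that enters $(-1,1]$ never leaves it. By ergodicity, almost surely there is a time with $b_{t,s}=1$ and $b_{t+1,s}=0$, and then $h_{t+1,s}\in(-1,0]$. By stationarity, $h_t\in(-1,1]^S$ almost surely at all times.

Consequently $h_t-b_t\in(-1,0]^S$, and

$$-1<h_{t+1,s}\le M(1+|b_t|)/S .$$

By Markov's inequality, $h_0$ lies in the box $\mathcal B=(-1,\kappa/S]^S$ except with probability $C/\kappa$. The volume of $\mathcal B$ is at most $e^\kappa$.

By Lemma 2, the density of $h_0$ is at most $1/\det(\mathrm{Id}-A)$. Condition (10) gives $\operatorname{tr}A^j\le M\bar\rho^{\,j-1}$, so

$$-\log\det(\mathrm{Id}-A)=\sum_{j\ge1}\frac{\operatorname{tr}A^j}j\le\frac M{1-\bar\rho}.$$

Finally, $h_0$ is independent of $(\theta_t)_{t\ge0}$, and $0\le Y\le1$. It follows that

$$\mathbb E_*Y\le C/\kappa+Ce^\kappa\,\mathbb E_{\mathcal B}Y,\tag{A.21}$$

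where $\mathbb E_{\mathcal B}$ refers to (A.20) started from the uniform law on $\mathcal B$.

*Step 2: coupling with a branching process.* Under this initial law, the variables $\xi_s=\kappa/S-h_{0,s}$ are independent and uniform on $[0,1+\kappa/S)$. Take independent unit-rate Poisson processes $\mathcal N_s$, and put $d=S^{-2/3}$.

The restrictions to $[0,d]$ of $\{\xi_s\}$ and of $\mathcal N_s$ differ in total variation by $O(d^2+d\kappa/S)$. Indeed, their probabilities of containing no point or one point differ by that amount, and a single point is uniformly distributed in both cases. We can thus couple them, independently over $s$ and independently of the inputs, so that all $S$ restrictions agree except with probability $O(S^{-1/3})$.

Set $\ell_{-1}=0$ and $\ell_0=(\kappa/S)\mathbf 1$, and define recursively

$$Z_{t,s}=\mathcal N_s\big([\ell_{t-1,s},\ell_{t,s})\big),\qquad\ell_{t+1}=\ell_t+\alpha_t+AZ_t.$$

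Given the inputs and the past, the entries of $Z_{t+1}$ are independent Poisson variables with means $\alpha_t+AZ_t$. So $Z$ is a multitype branching process with immigration, in which an individual of type $r$ has a Poisson$(A_{sr})$ number of children of type $s$.

Condition (10) gives $\mathbb E|Z_t|\le\kappa+M/(1-\bar\rho)$ and

$$\max_s\ell_{L,s}\le\frac\kappa S+\frac MS\sum_{t=0}^{L-1}(1+|Z_t|).$$

Therefore $\max_s\ell_{L,s}\le d$ except with probability $O(\kappa LS^{-1/3})$.

On these two good events, $b_t=Z_t$ for all $0\le t\le L$. To see this, suppose that they agree before time $t$. Then $h_{t,s}=\ell_{t,s}-\xi_s-\sum_{0\le\tau<t}b_{\tau,s}$. As $\ell_{t,s}\le d<1$, this is positive exactly when $\xi_s\in[\ell_{t-1,s},\ell_{t,s})$, so they also agree at time $t$. The total failure probability is $O(\kappa S^{-1/12})$.

*Step 3: averaging the branching process.* The immigrants of one frame have on average

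$$\langle\mathbf 1,A^j\,\mathbb E\alpha_0\rangle\le M\bar\rho^{\,j}$$

descendants $j$ frames later. The corresponding bound for the initial population is $\kappa\bar\rho^{\,j}$. Let $m=\lceil S^{1/12}\rceil$. For $t\ge m$, let $Z'_t$ count only the individuals whose immigrant ancestor arrived in $(t-m,t]$. Then $\mathbb P(Z_t\ne Z_t')\le C\kappa\bar\rho^{\,m}$.

By conditioning on the first generation, $1-\gamma_r(j)$ is the generating function, evaluated at $\zeta$, of the size of generation $j$ descending from one individual of type $r$. The immigrant batches of different frames are independent, so

$$\mathbb E\,\zeta^{|Z_t'|}=\prod_{j<m}\mathbb E\exp\big(-\langle\alpha_0,\gamma(j)\rangle\big).$$

Since $\gamma(j)\le(A^\top)^j\mathbf 1$, we have $\langle\alpha_0,\gamma(j)\rangle\le M\bar\rho^{\,j}$. The product above is thus within $C\bar\rho^{\,m}$ of $\Lambda$.

Moreover, $Z'_t$ and $Z'_{t'}$ are independent when $|t-t'|\ge m$. Bounding the variance of the time average and adding the failure probability from Step 2, we obtain

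$$\mathbb E_{\mathcal B}Y\le C\Big(\kappa S^{-1/12}+\kappa\bar\rho^{\,m}+\frac mL+\sqrt{\frac mL}\Big)\le C\kappa S^{-1/12}.$$

As $e^\kappa=S^{1/20}$, substitution in (A.21) proves (12). ∎

***Proof of Corollary 1:*** For flat networks, the function $G$ in the proof of Theorem 1 is invariant under permutations of the coordinates. Its unique minimizer therefore has equal coordinates, which shows that $p^*_{ks}=p_k^*$.

By (6) and (13), $H^*$ is proportional to $\mathrm{Id}-(\rho_S/S)\mathbf 1\mathbf 1^\top$. Hence $A_{sr}=\rho_S/(S-\rho_S)$ for $s\ne r$, and the row and column sums of $A$ tend to $\rho$. Moreover, $S(\theta-A\theta)_s\to(1-\rho)\mu>0$ uniformly in $s$ and on the support of $\nu$. So (10) holds for large $S$, with fixed $M$ and $\bar\rho$.

Take $\zeta=0$. All coordinates of $\gamma(j)$ are equal, are at most $\bar\rho^{\,j}$, and tend to $\gamma_j$. Theorems 2 and 3 and dominated convergence now give (14).

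Clearly $\phi(0)=1$. For $\rho>0$ we have $\gamma_{j+1}<\rho\gamma_j$, so $\phi(\rho)<1$. The inequality $1/(1-e^{-v})\ge1/v+1/2$ for $v>0$ gives $1/\gamma_{j+1}\ge1/\gamma_j+1/2$, and hence $\gamma_j\le2/(j+2)$. With $J=\lceil1/(1-\rho)\rceil$,

$$\sum_{j\ge0}\gamma_j\le\sum_{j<J}\frac2{j+2}+\frac{\gamma_J}{1-\rho}\le2\log(J+1)+2,$$

which proves the last claim. ∎
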